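# The Resolution Limit of Optimal Bayesian Feature Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal Bayesian feature filtering (OBF) screens candidate biomarkers by the posterior odds that their two class distributions differ. We ask how strong a marker must be before some choice of model lets OBF find it reliably, whatever the scale on which it is measured. The answer is a sharp threshold: Kolmogorov distance $1/2$, or area under the ROC curve $3/4$. First, below the threshold, the worst-case false positive and false negative probabilities of every OBF sum to at least $1-o(1)$. This includes nonparametric, improper and sample-size-dependent priors, and permutation calibration does not help. Second, above the threshold, one fixed proper model makes both errors exponentially small, uniformly over continuous distributions. Rank filters have no such threshold. Its cause is the prior independence of the two classes.

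## 1 Introduction

A biomarker screen applies one rule to thousands of features whose distributions are unknown and unlike each other. The measurement scale is itself partly arbitrary, since it depends on the assay and on normalization. An increasing change of scale does not affect how well a feature separates two classes. One would therefore like to know that every feature with a given degree of separation will be found, on any scale. The Kolmogorov filter of Mai and Zou (2013), which uses ranks, has this property for every positive separation.

Foroughi pour and Dalton (2019) study *optimal Bayesian feature filtering* (OBF), the Bayes rule when features are modeled independently. They prove that Gaussian OBF is consistent for differences in means or variances at each fixed distribution satisfying moment conditions, and Foroughi pour and Dalton (2020) treat correlated Gaussian models. The framework also admits arbitrary likelihoods and priors. It is natural to expect that a rich enough model would match the Kolmogorov filter. We show that none does.

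For a single feature, OBF is a two-sample Bayes factor in which the classes have independent priors under the alternative. Examples include the tests of Borgwardt and Ghahramani (2009) and the fixed-partition Pólya tree test of Holmes et al. (2015), who prove pointwise consistency for a truncated version. Ma and Wong (2011) instead couple the two classes. These works analyze particular priors. We know of no earlier result that determines the worst-case performance attainable over all independent priors. General limits on power, such as that of Janssen (2000), concern shrinking alternatives and apply to rank tests as well.

Our lower bound starts from a known device: by Ramsey's theorem, any test depends only on ranks on some large set of values. Diakonikolas et al. (2015) use this for two-sample testing, and the idea goes back to Moran et al. (1985). Livni and Moran (2020) use a related argument to limit PAC-Bayes bounds. This reduction alone gives no obstruction here, because rank tests solve our problem. The main work is to show that the rank tests arising from OBF can watch only one interior quantile.

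We make two contributions. (1) We prove that every OBF is asymptotically no better than guessing in the worst case, when markers are only required to have Kolmogorov distance at least $\delta<1/2$, or area under the ROC curve (AUC) at least $\alpha<3/4$. The proof also covers fixed-kernel and energy tests. (2) We construct a proper model showing that both constants are exact.

Section 2 describes the model, and Section 3 states the threshold as Theorem 1. Section 4 proves contribution (1) through Theorems 2 and 3, and Section 5 proves contribution (2) through Theorem 4. Section 6 concludes. Two lemmas are proved in Section S1.

## 2 Bayesian Model

### 2.1 Independent Bayesian Model

Fix a feature $f$ with values in an interval $\mathcal X$. We observe $n_0$ points in class 0 and $n_1$ points in class 1. Put $n=n_0+n_1$ and $\rho=n_0/n$. Class sizes are non-random, and $\rho\in[\rho_*,1-\rho_*]$ for a fixed $\rho_*>0$. All limits as $n\to\infty$ are uniform over such class sizes.

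Let $x$, $y$ and $z$ be the class 0, class 1 and pooled samples, each sorted increasingly. With prior probability $\pi(f)\in(0,1)$ the feature is *good*, and its classes have independent parameters with priors $\Pi_0$ and $\Pi_1$. Otherwise it is *bad*, and both classes share a parameter with prior $\Pi$. The marginal likelihoods are
$$
m_0(x)=\int\prod_k p(x_k|\theta_0)\,d\Pi_0,\quad m_1(y)=\int\prod_l p(y_l|\theta_1)\,d\Pi_1,\quad m(z)=\int\prod_i p(z_i|\theta)\,d\Pi ,
$$
and the posterior odds that $f$ is good are
$$
h(f)=\frac{\pi(f)}{1-\pi(f)}\,\frac{m_0(x)\,m_1(y)}{m(z)}. \tag{2.1}
$$
Under the minimal risk criterion with threshold $T\in(0,1)$, OBF selects $f$ when $h(f)>T/(1-T)$.

We require only that the marginal likelihoods be measurable, and positive and finite almost everywhere. The three likelihood families may differ, and the priors may be infinite-dimensional, improper, or dependent on $(n_0,n_1)$. Undominated models are included if their prior predictive laws have such Lebesgue densities on samples without ties.

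### 2.2 Additive Filters

**Definition 1.** An *additive filter* selects a feature when $a(x)+b(y)>c(z)$, where $a,b,c$ are real-valued measurable functions.

Taking logarithms in (2.1) shows that every OBF is additive. It stays additive under permutation calibration, since a permutation quantile of $a(x)+b(y)$ is a function of $z$.

Maximum mean discrepancy tests with a fixed kernel (Gretton et al., 2012) and energy tests (Székely and Rizzo, 2004) are also additive. Indeed, a kernel sum over between-class pairs equals the pooled sum minus the two within-class sums.

## 3 Worst-Case Error

Now let the data be independent draws from continuous class distributions $P_0$ and $P_1$, which we identify with their distribution functions. Define
$$
\mathrm{KS}(P_0,P_1)=\sup_t|P_0(t)-P_1(t)|,\qquad \mathrm{AUC}(P_0,P_1)=\max\Big\{\int P_0\,dP_1,\int P_1\,dP_0\Big\}.
$$
Both are invariant under increasing changes of scale. Let $\beta(P_0,P_1)$ be the probability that a given filter selects the feature.

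**Definition 2.** The *worst-case error* of a filter over a class $\mathcal A$ of pairs is
$$
\sup_P\beta(P,P)+\sup_{(P_0,P_1)\in\mathcal A}\{1-\beta(P_0,P_1)\}.
$$

A rule that ignores the data has worst-case error 1. For comparison, consider the filter that selects when the empirical Kolmogorov distance exceeds $\delta/2$. By the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality (Massart, 1990),
$$
\Pr(\|\hat P_j-P_j\|_\infty>t)\le2e^{-2n_jt^2},
$$
its worst-case error over $\{\mathrm{KS}\ge\delta\}$ is at most $8e^{-\rho_*n\delta^2/8}$, for every $\delta>0$.

**Theorem 1.** *Let $\mathcal A$ be $\{\mathrm{KS}\ge\delta\}$ or $\{\mathrm{AUC}\ge\alpha\}$.*

*(i) If $\delta<1/2$, respectively $\alpha<3/4$, then the infimum of the worst-case error over all additive filters tends to 1. In particular, this holds for the infimum over all independent Bayesian models and thresholds.*

*(ii) If $\delta>1/2$, respectively $\alpha>3/4$, then there is a proper independent Bayesian model, not depending on $n$, whose OBF has worst-case error $O(e^{-c_1n})$ for some $c_1>0$ and every fixed $T$.*

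Part (i) uses only bounded, compactly supported densities. In part (ii), a union bound shows that OBF recovers the exact set of markers among $e^{o(n)}$ arbitrarily dependent features with probability tending to 1, provided each marker belongs to $\mathcal A$.

Part (i) fails if the prior may couple the classes. Let $q$ be any positive probability mass function on the labelings of $n$ ordered points with the given class sizes. Draw $n$ atoms from a positive density. For a bad feature, let both classes be uniform on all the atoms. For a good feature, label the ordered atoms according to $q$, and let each class be uniform on its own atoms. On samples without ties, the Bayes factor is a constant multiple of $q$ at the observed labeling. Thus every rank filter is a Bayes rule for a coupled prior.

## 4 Limits of Additive Filtering

Fix $\varepsilon\in(0,1/4)$. For $u\in[0,1]$, let
$$
J(u)=[\varepsilon,1-\varepsilon]\setminus(u-\varepsilon,u+\varepsilon).
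$$
The next theorem says that, on a suitable scale, an additive filter misses any difference that avoids the extreme tails and one quantile $u$. Write $U$ for the uniform law on $[0,1]$, and $gQ$ for the image of a law $Q$ under a map $g$.

**Theorem 2.** *There is a sequence $e_n\to0$, depending only on $\varepsilon$ and $\rho_*$, such that every additive filter has a $u\in[0,1]$ with the following property. Suppose $Q_0,Q_1$ have bounded densities on $[0,1]$, and $Q_0(t)=Q_1(t)=t$ for $t\in[0,1]\setminus J(u)$. Then some strictly increasing piecewise linear $g:[0,1]\to\mathcal X$ satisfies*
$$
|\beta(gQ_0,gQ_1)-\beta(gU,gU)|\le e_n .
$$

*Proof of Theorem 1(i).* The components of $J(u)$ have lengths $\ell_1,\ell_2\ge0$ with $\ell_1+\ell_2\ge1-4\varepsilon$. In each component, let $Q_0$ spread its mass uniformly over the left half and $Q_1$ over the right half. Then
$$
\mathrm{KS}=\max(\ell_1,\ell_2)\ge\tfrac12-2\varepsilon,\qquad \mathrm{AUC}=\tfrac12+\tfrac12(\ell_1^2+\ell_2^2)\ge\tfrac12+\tfrac14(1-4\varepsilon)^2 .
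$$
For small $\varepsilon$ we have $(gQ_0,gQ_1)\in\mathcal A$, so the worst-case error is at least $1-e_n$. A model with constant $h(f)$ attains error 1. ∎

### 4.1 Homogeneous Filters

We first prove a combinatorial version of Theorem 2. A *word* $w$ is a sequence of $n_0$ zeros and $n_1$ ones. It splits an increasing tuple $z$ into the class samples $x_w(z)$ and $y_w(z)$. A *position* is a place in the word, and the *index* of a letter is its rank among equal letters. Let $N_p(w)$ count the zeros in the first $p$ positions, and let $W$ be a uniformly random word.

Call $w$ *typical* if $|N_p(w)-\rho p|\le n^{2/3}$ for all $p$. Since $N_p(W)$ is hypergeometric, Hoeffding's inequality shows that $W$ is typical with probability tending to 1. Together with Stirling's formula, it also gives
$$
\Pr(N_p(W)=k)=O(n^{-1/2}) \tag{4.1}
$$
uniformly when either $p/n$ or $k/n_0$ stays in a compact subinterval of $(0,1)$.

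**Definition 3.** Let $a,b,c$ map increasing rational tuples of lengths $n_0,n_1,n$ into a totally ordered abelian group $V$. The triple is *homogeneous* if the sign of every integer combination of their values is unchanged when an increasing bijection of $\mathbb Q$ is applied to all arguments.

For such a triple, put
$$
M_w(z)=a(x_w(z))+b(y_w(z))-c(z).
$$
The signs of the $M_w(z)$, and their order as $w$ varies, do not depend on $z$.

**Definition 4.** Let $B(u)=\{p:p/(n+1)\in J(u)\}$. This consists of at most two *blocks*, one for each component of $J(u)$. A *$u$-rearrangement* of a word permutes its letters within each block. A word is *$u$-sensitive* if it has $u$-rearrangements $v,v'$ with $M_v\le0<M_{v'}$.

For a function $\psi$ of an increasing tuple $x$ with $x_k=t$, let $\Delta_k\psi(x)$ be $\psi(x)$ minus its value when $t$ is replaced by $t'$. This is defined when the replacement leaves the tuple increasing. Differences in the same formula use the same $t,t'$.

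The proof uses two lemmas from Section S1. Lemma S1 says that an order-invariant comparison of tuples is lexicographic: it consults a *list* of coordinates in turn, each with a fixed direction. Lemma S2 says that if $a(x_w)+b(y_w)$ is the same function for a positive fraction of words, then $\Delta_ka=\Delta_lb$ at all indices away from the ends.

**Theorem 3.** *Uniformly over homogeneous triples, $\min_{u\in[0,1]}\Pr(W\text{ is }u\text{-sensitive})\to0$.*

*Proof.* Suppose that, along a sequence of triples with $n\to\infty$, this minimum is bounded away from zero. Call a sequence of sets of words *negligible* if its probability tends to zero, and *substantial* otherwise. We pass to subsequences freely, so that the substantial sets we use have probability bounded below.

**Step 1: a scale of magnitudes.** A *swap difference* is a function $M_v-M_{v'}$, where $v,v'$ are $0$-rearrangements of a typical word that differ by exchanging two adjacent letters in $B(0)$. If the two positions carry the values $t,t'$, it equals
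$$
\pm\{\Delta_ka(x)-\Delta_lb(y)\}, \tag{4.2}
$$
where $k,l$ are the indices of the exchanged letters.

For $\xi,\xi'\in V$, write $\xi\preceq\xi'$ if $|\xi|\le N|\xi'|$ for some integer $N$. There are finitely many swap differences, so one of them, $\phi$, is such that every value of every swap difference is $\preceq$ some value of $\phi$. Some typical word is sensitive, so $\phi\ne0$.

The values of $\phi$ are not all equivalent under $\preceq$. To see this, fix the other coordinates and write $\phi(t,t')$. This function has constant sign, and (4.2) gives $\phi(t,t'')=\phi(t,t')+\phi(t',t'')$. By homogeneity, the comparison of $|\phi(t_1,t_2)|$ with $|\phi(t_3,t_4)|$ is the same for all $t_1<t_2<t_3<t_4$. Subdividing the interval with the weakly larger value into $N$ pieces shows that this value is at least $N$ times the other, for every $N$.

Apply Lemma S1 to the relation $\phi(z)\preceq\phi(z')$, and let $q$ be the first coordinate in its list. Reflecting the line and reversing all words if necessary, we may assume that $z_q<z'_q$ implies $N|\phi(z)|<|\phi(z')|$ for all $N$. Define
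$$
\nu(\xi)=\inf\{t\in\mathbb Q:\ |\xi|\le|\phi(z)|\text{ whenever }z_q>t\}\in[-\infty,\infty].
$$
Then $\nu$ is nondecreasing in $|\xi|$, and $\nu(\xi+\xi')\le\max\{\nu(\xi),\nu(\xi')\}$. Hence $\{\nu\le t\}$ and $\{\nu<t\}$ are convex subgroups, and the quotients by them are totally ordered.

Let $\psi(z)$ be a fixed integer combination of values of $a,b,c$ at subtuples of $z$. By homogeneity, $\nu(\psi(z))=z_i$ for an $i\in\{0,\dots,n+1\}$ that does not depend on $z$, where $z_0=-\infty$ and $z_{n+1}=\infty$. Call $i$ the *height* of $\psi$. Every swap difference has height at most $n$, and $\phi$ has height $q\ge1$.

Let $\lambda(w)$ be the height of $M_w$. Let $v^-,v^+$ minimize and maximize $M_v$ among the $u$-rearrangements of $w$, and let $d_u(w)$ be the height of $M_{v^+}-M_{v^-}$. For typical $w$, this difference is a sum of swap differences. Thus
$$
\lambda(v)\le d_u(w)\le d_0(w)\le n \tag{4.3}
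$$
whenever $w$ is typical and $u$-sensitive and $v$ is a $u$-rearrangement of it.

**Step 2: words of small height constrain $a$ and $b$.** Fix $\sigma>0$ and any sequence $p=p_n\in\{0,\dots,n\}$. We claim that, outside a negligible set, every word $w^*$ with $\lambda(w^*)\le p$ has the following property. Put $k^*=N_p(w^*)$ and $l^*=p-k^*$. If $k/n_0$ and $l/n_1$ both lie in $[\sigma,p/n-\sigma]$, or both lie in $[p/n+\sigma,1-\sigma]$, then
$$
\nu(\Delta_ka(x)-\Delta_ka(\tilde x))\le\max(x_{k^*},\tilde x_{k^*}),\quad\text{and likewise for }b, \tag{4.4}
$$
$$
\nu(\Delta_ka(x)-\Delta_lb(y))\le\max(x_{k^*},y_{l^*}). \tag{4.5}
$$
These hold for *all* tuples at which the differences are defined, with $x_0=y_0=-\infty$.

Let the *window* be the positions below $p$ in the first case and those above $p$ in the second. Condition on the letters outside the window, discarding contexts with $|N_p-\rho p|>n^{2/3}$. Given $\gamma>0$, also discard contexts in which $\{\lambda\le p\}$ has conditional probability below $\gamma$. This removes probability at most $\gamma+o(1)$ from $\{\lambda\le p\}$. Since $\gamma$ is arbitrary, it suffices to treat the remaining contexts.

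Fix any values of $z$ outside the window. Modulo $\{\nu\le z_p\}$, we have $a(x_w)+b(y_w)=c$ for a fraction at least $\gamma$ of the ways to fill the window. Lemma S2 therefore gives (4.5) when $(x,y)$ is *aligned*. By this we mean that the coordinates placed outside the window by $w^*$ interleave as in $w^*$, and all other coordinates lie on the window's side of them. For such a pair, $z_p=\max(x_{k^*},y_{l^*})$.

Suppose $x,\tilde x$ differ in one coordinate. We can choose $y$ aligned with both, with $y_{l^*}$ below any prescribed rational greater than $\max(x_{k^*},\tilde x_{k^*})$. Subtracting the two aligned cases proves (4.4) for this pair. General $x,\tilde x$ are joined by single-coordinate moves through their coordinatewise minimum, which proves (4.4) in full.

Finally, given any $(x,y)$, choose an aligned $(\tilde x,\tilde y)$ with $\max(\tilde x_{k^*},\tilde y_{l^*})\le\max(x_{k^*},y_{l^*})$. For the upper window, put the first $p$ coordinates far to the left. For the lower window, pack the higher coordinates just above $\max(t,t')$. The aligned case and (4.4) now give (4.5).

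We record two consequences.

- **(a)** The set $\{\lambda=0\}$ is negligible. Otherwise (4.5) with $p=0$ and $\sigma=\varepsilon/4$ would give $\phi$ height 0.
- **(b)** If $\{\lambda\le p\}$ is substantial and $p/n$ is at distance at least $\varepsilon/2$ from $J(u)$, then $d_u(w)\le p+O(n^{2/3})$ for every typical $w$. To see this, take $w^*$ typical. The $k^*$th zero and $l^*$th one of $w$ have positions $p+O(n^{2/3})$, which lie outside $B(u)$. Apply (4.5), with $\sigma=\varepsilon/4$, to each swap in $B(u)$.

**Step 3: reduction to one class.** Let $u=u_n$ be any sequence. Suppose $O$ is a substantial set of typical $u$-sensitive words, for each of which $d_u(w)\ge1$ and $d_u(w)$ is at distance at least $\varepsilon n/2$ from $B(u)$.

Take $w\in O$ and put $i=d_u(w)$. Suppose position $i$ holds the $k$th zero; the case of a one is symmetric. Fix rationals $\tau^-<\tau$, and consider tuples with $z_{i-1}<\tau^-$ and $z_i=\tau$. Let $z^-$ and $x^-$ result from replacing $\tau$ by $\tau^-$. In $V/\{\nu<\tau\}$, define
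$$
A(x)=a(x)-a(x^-),\qquad C(z)=c(z)-c(z^-).
$$
For every $u$-rearrangement $v$, (4.3) shows that $M_v(z^-)$ vanishes in this quotient. Hence $M_v(z)=A(x_v(z))-C(z)$ there, and
$$
A(x_{v^-}(z))\le C(z)\le A(x_{v^+}(z)),\quad\text{with the outer terms unequal.} \tag{4.6}
$$

Both $A$ and $C$ order their arguments lexicographically. This follows by applying Lemma S1 to tuples augmented by $\tau^-$, compared first by $\tau$, then by $\tau^-$, and then by the function.

Let $\kappa(w)$ be the first index in the list of $A$ whose zero lies in $B(u)$. It exists because the outer terms in (4.6) differ. Obtain $z'$ from $z$ by moving all coordinates of the block containing this zero beyond their former range, in the direction of $\kappa(w)$. Then
$$
C(z')\ge A(x_{v^-}(z'))>A(x_{v^+}(z))\ge C(z). \tag{4.7}
$$
In particular, the list of $C$ contains a position $s\in B(u)$. Changing a listed coordinate changes the function, so
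$$
\nu(\Delta_{\kappa(w)}a(x)-\Delta_{\kappa(w)}a(x^-))\ge x_k,\qquad \nu(\Delta_sc(z)-\Delta_sc(z^-))\ge z_i. \tag{4.8}
$$

Now let $i$ be the largest value of $d_u$ on $O$. We show the following.

- **(c)** The set $\{\lambda<i\}$ is negligible. Hence, by (4.3), $\lambda=d_u=i$ on $O$ outside a negligible set.
- **(d)** There is a substantial $O'\subseteq O$ on which $d_u=i$ and both $w_i$ and $N_i(w)$ are constant.

If (c) fails, choose a typical $w^*$ as in Step 2 with $p=i-1$ and $\sigma=\varepsilon/4$. Substitute $c=a(x_{w^*})+b(y_{w^*})-M_{w^*}$ in the second expression of (4.8). The terms from $a$ or $b$ have $\nu\le z_{i-1}$ by (4.4). So do the four values of $M_{w^*}$, since $\lambda(w^*)\le i-1$. This contradicts (4.8).

For (d), take a substantial subset of $O$ with $\lambda=d_u=i$ and a common letter at $i$, say zero. Let $k$ be the largest value of $N_i$ on it. Apply the first inequality of (4.8) to a word attaining $k$, and compare it with (4.4) for $p=i$. This gives $N_i(w^*)\ge k$ for all $w^*$ in the subset outside a negligible set, which proves (d).

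**Step 4: the relevant height is near an end.** Pass to a subsequence along which $\lambda(W)/(n+1)$ converges in law. Let $u_0$ be the smallest point in the support of the limit.

By (a) and (4.3), outside a negligible set the $u_0$-sensitive words satisfy
$$
d_{u_0}(w)\ge\max\{1,(u_0-\varepsilon/4)n\}.
$$
The typical ones also satisfy $d_{u_0}(w)\le(u_0+\varepsilon/3)n$. This is immediate if $u_0=1$. Otherwise it follows from (b) with $p=\lfloor(u_0+\varepsilon')n\rfloor$, where $\varepsilon'=\min\{\varepsilon/4,(1-u_0)/2\}$.

Step 3 therefore applies and produces a position $i$. By (c), $i/n\to u_0$. By (d) and (4.1), $u_0\in\{0,1\}$. Thus $B(u_0)=B(0)$, and $\lambda=d_0=i$ for all $0$-sensitive words outside a negligible set.

**Step 5: the function $C$ determines a quantile.** Let $s$ be the first position of $B(0)$ in the list of $C$, and put $u_1=s/(n+1)$. Every $u_1$-sensitive word is $0$-sensitive. By Step 4 and (4.3), $d_{u_1}=i$ on such words outside a negligible set. Apply Step 3 with $u_1$. We obtain a substantial set $O'$ on which (4.6) holds with one function $A$ and the same function $C$. Again suppose the common letter at $i$ is zero.

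We claim that, for some $w\in O'$, position $s$ does not hold a zero whose index precedes $\kappa(w)$ in the list of $A$. Suppose otherwise, and let $\kappa'$ be the earliest of these indices in the list. For every $w\in O'$, the zeros indexed by $\kappa'$ and its predecessors then lie outside $B(u_1)$, so rearrangement does not move them. If two words of $O'$ placed one of these zeros differently, their intervals in (4.6) would be disjoint, although both contain $C(z)$. Hence $N_s(w)=\kappa'$ throughout $O'$, contradicting (4.1).

For the word just found, (4.7) remains valid if we also move $z_s$ between its neighbors. Move it in the direction that decreases $C$. Now $z$ and $z'$ differ only in $B(0)$, where $s$ comes first in the list of $C$. Therefore $C(z')<C(z)$, contradicting (4.7). ∎

### 4.2 Passage to Continuous Distributions

*Proof of Theorem 2.* Draw $t_1<t_2<\cdots$ independently and uniformly from successive disjoint intervals in the interior of $\mathcal X$. Apply the Lebesgue density theorem to the selection region for each word. Almost surely, every increasing $n$-tuple of the $t_r$ is a density point of that region or of its complement, whichever contains it. Fix such a sequence.

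Consider a formal integer combination of symbols $a(x),b(y),c(z)$ with rational arguments. Replacing its distinct rationals, in order, by terms of the sequence gives a real number. There are countably many combinations. By Ramsey's theorem and diagonalization, we may pass to a subsequence on which each has a constant sign under all sufficiently late substitutions.

The combinations of sign zero form a subgroup. The quotient $V$ is totally ordered by sign, and the symbols form a homogeneous triple in it. This is the usual construction of an indiscernible sequence (Ehrenfeucht and Mostowski, 1956). After we drop finitely many terms, the filter selects a tuple of the $t_r$ with word $w$ exactly when $M_w>0$. Choose $u$ by Theorem 3, applied with $\varepsilon/2$ in place of $\varepsilon$.

Generate two uniform samples, with word $W$. Apply the quantile functions of $Q_0$ and $Q_1$ to obtain samples with word $W'$. Points outside $J(u)$ are unchanged, and points in each component remain in that component. With probability $1-o(1)$, the ranks of the points in each component lie within the corresponding block for $\varepsilon/2$. On this event, $W'$ is a $u$-rearrangement of $W$. Thus
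$$
|\Pr(M_{W'}>0)-\Pr(M_W>0)|=o(1),
$$
uniformly over filters and over $Q_0,Q_1$.

Next choose disjoint closed intervals $E_1<\cdots<E_L$ in $(0,1)$ such that, under both sampling laws, the $n$ points fall in distinct $E_r$ with probability at least $1-1/n$. Let $g$ map $E_r$ affinely onto $[t_r-\zeta,t_r+\zeta]$, and extend it to a strictly increasing piecewise linear map.

On each product of $n$ distinct intervals $E_r$, consider the set where the decision on the transformed sample differs from the decision at the centers. Its Lebesgue measure tends to zero as $\zeta\to0$, by the density-point property. Since the sampling densities are bounded, a small enough $\zeta$ makes the total probability of these sets at most $1/n$. Each selection probability is then within $2/n$ of the corresponding word probability. ∎

## 5 Uniform Consistency Above the Threshold

We work on $\mathcal X=[0,1]$. For other intervals, transport the densities by an increasing diffeomorphism of the interiors, and place the atom used below at any fixed point. The Jacobians cancel in (2.1).

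The model is built so that its posterior finds dyadic intervals cutting the pooled sample into four cells, none holding much more than half of it. Classes above either threshold cannot agree on all four cells.

### 5.1 A Dyadic Model

Fix $\varepsilon\in(0,1/4)$ and an integer $R$ with $R^{-2}\le\rho_*\varepsilon^2$. In this section, put
$$
\kappa=\varepsilon/12,\qquad \eta=\kappa\rho_*\varepsilon^2/12,\qquad \Xi=\{0,1/R,\dots,1\},
$$
so that $3\kappa+2\eta\le\varepsilon/3$.

Half-open dyadic intervals form a tree with root $[0,1)$. Let $|I|$ denote the depth of $I$. The *cuts* of a node are its endpoints and midpoint. For a pair $\omega=(I,I')$, let $[\omega]$ be the path joining the two nodes, and let $|\omega|\ge1$ be its number of nodes.

A parameter $\theta=(\omega,\xi)$ consists of such a pair and a value $\xi_{K,s}\in\Xi$ for each $K\in[\omega]$ and each cut $s$ of $K$. Define
$$
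g_\theta(t)=\sum_{I\subseteq K\ne[0,1)}\big(1_K(t)-\tfrac12\big)+\sum_{I'\subseteq K\ne[0,1)}\big(1_K(t)-\tfrac12\big)+\kappa\sum_{K\in[\omega]}\sum_s\big(2\xi_{K,s}1_{[0,s)}(t)-\xi_{K,s}^2\big).
$$
On $[0,1)$, each class of a good feature has density $\tfrac17e^{g_\theta/4}$, and a bad feature has density $\tfrac17e^{(g_\theta+\eta|\omega|)/4}$. The remaining mass is placed at the point 1.

These are valid distributions. Let $D_I(t)$ count the non-root nodes containing both $I$ and $t$. Since $|\omega|\le|I|+|I'|+1$, we have $g_\theta+\eta|\omega|\le D_I+D_{I'}+1/2$. The set $\{D_I\ge k\}$ has length at most $2^{-k}$. By the Cauchy–Schwarz inequality, the exponentials integrate to at most $e^{1/8}\sum_{k\ge0}(\sqrt e/2)^k<7$.

Take
$$
\Pi_0(\theta)=\Pi_1(\theta)\propto e^{-\chi(|I|+|I'|)},\qquad \Pi(\theta)\propto e^{-2\chi(|I|+|I'|)}.
$$
The number of parameters grows at most exponentially in $|I|+|I'|$, so a large constant $\chi$ makes these priors proper. Fix any $\pi(f)\in(0,1)$.

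### 5.2 Bounds on $h(f)$

The following bounds are deterministic. Let $\hat P_0,\hat P_1$ be the empirical class distributions, and put $\hat P=\rho\hat P_0+(1-\rho)\hat P_1$.

**Theorem 4.** *There is $c_2>0$ such that, for $n$ large enough, every sample of distinct points in $(0,1)$ satisfies the following.*

*(i) If $\mathrm{KS}(\hat P_0,\hat P_1)>1/2+2\varepsilon$ or $\mathrm{AUC}(\hat P_0,\hat P_1)>3/4+7\varepsilon$, then $h(f)\ge e^{c_2n}$.*

*(ii) If $\mathrm{KS}(\hat P_0,\hat P_1)\le\eta/40$, then $h(f)\le e^{-c_2n}$.*

*Proof.* On $[0,1]$, the function $q(t)=\max_{\xi\in\Xi}(2\xi t-\xi^2)$ is convex and 2-Lipschitz, with $0\le q\le1$ and $t^2-1/(4R^2)\le q(t)\le t^2$. For $j=0,1$, put
$$
H_j(I)=\sum_{I\subseteq K\ne[0,1)}\Big(\hat P_j(K)-\frac12-\frac{4\chi}{n_j}\Big),\qquad \Psi_j(K)=\sum_s q(\hat P_j[0,s)),
$$
$$
\ell_j(\omega)=H_j(I)+H_j(I')+\kappa\sum_{K\in[\omega]}\Psi_j(K).
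$$
Define $H,\Psi,\ell$ in the same way from $\hat P$, with $8\chi/n$ in place of $4\chi/n_j$. Then
$$
n_0H_0+n_1H_1=nH. \tag{5.1}
$$

Let $\mu_0,\mu_1,\mu$ be the marginal likelihoods without the powers of 7 and the prior normalizing constants. Then $h(f)$ is a fixed multiple of $\mu_0\mu_1/\mu$. Comparing each sum over $\xi$ with its largest term gives, for large $n$,
$$
\sum_\omega e^{n_j\ell_j(\omega)/4}\le\mu_j\le\sum_\omega(R+1)^{3|\omega|}e^{n_j\ell_j(\omega)/4}, \tag{5.2}
$$
$$
\sum_\omega e^{n(\ell(\omega)+\eta|\omega|)/4}\le\mu\le\sum_\omega e^{n(\ell(\omega)+2\eta|\omega|)/4}. \tag{5.3}
$$
Sufficiently deep nodes contain at most one observation. Hence $\ell(\omega)+2\eta|\omega|\to-\infty$ as $|I|+|I'|\to\infty$.

First we prove (i). Call a node *heavy* if its pooled mass exceeds $1/2+\varepsilon$. Call $\omega$ *settled* if both endpoints have mass at least $1/2-\varepsilon$ and neither has a heavy child.

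If $\omega$ is not settled, move an offending endpoint to its parent or to its heavy child, respectively. This raises $H$ at that endpoint by at least $\varepsilon-8\chi/n$, and changes the path by one node. Thus $\ell+2\eta|\omega|$ rises by at least $\varepsilon/2$ for large $n$, and repeated moves end at a settled pair. At most $6^k$ pairs reach a given settled pair in $k$ moves. Since $\sum_k6^ke^{-kn\varepsilon/8}\le2$ for large $n$,
$$
\mu\le2\sum_{\omega\text{ settled}}e^{n(\ell(\omega)+2\eta|\omega|)/4}. \tag{5.4}
$$

Let $\omega$ be settled and $K\in[\omega]$. The node $K$ contains an endpoint, so its mass is at least $1/2-\varepsilon$. It has no heavy child $K'$. Otherwise both endpoints would meet $K'$, and they cannot both lie inside it because $K\in[\omega]$. One endpoint would then strictly contain $K'$ and have a heavy child.

The cuts of $K$ therefore give four cells with pooled masses $p_1,\dots,p_4\le1/2+\varepsilon$. Suppose $|\hat P_0[0,s)-\hat P_1[0,s)|\le\varepsilon$ at all three cuts. Monotonicity within each cell gives $\mathrm{KS}\le1/2+2\varepsilon$. The $\ell^1$ distances from the two vectors of class masses to $(p_k)$ sum to at most $6\varepsilon$, so
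$$
\mathrm{AUC}\le\sum_{k\le l}p_kp_l+6\varepsilon=\tfrac12+\tfrac12\sum_kp_k^2+6\varepsilon\le\tfrac34+7\varepsilon .
$$
Under the hypothesis of (i), the classes must therefore differ by more than $\varepsilon$ at some cut. The properties of $q$ give
$$
\rho\Psi_0(K)+(1-\rho)\Psi_1(K)-\Psi(K)\ge\rho(1-\rho)\varepsilon^2-\frac1{4R^2}\ge\frac{3\eta}{\kappa}.
$$
By (5.1), every settled pair satisfies $n_0\ell_0+n_1\ell_1\ge n(\ell+3\eta|\omega|)$. Combining this with (5.2) and (5.4) yields $\mu\le2e^{-n\eta/4}\mu_0\mu_1$, which proves (i).

Now we prove (ii). Let $\omega_*=(I_*,I'_*)$ maximize $\Phi(\omega)=\ell(\omega)+\eta|\omega|/2$. For any $\omega$, let $\gamma$ be the number of nodes strictly between $[\omega]$ and $[\omega_*]$, with $\gamma=0$ if the paths meet. We claim that
$$
\Phi(\omega)\le\Phi(\omega_*)-\eta\gamma .
$$
This is immediate if $\gamma=0$. Otherwise, the paths of $(I,I_*)$ and $(I',I'_*)$ together cover both original paths, and cover each intervening node twice. Every node on a path contributes at least $\eta/2$ to $\Phi$. Hence
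$$
2\Phi(\omega_*)\ge\Phi(I,I_*)+\Phi(I',I'_*)\ge\Phi(\omega)+\Phi(\omega_*)+\eta\gamma,
$$
which proves the claim.

Put $L=\ell(\omega_*)+\eta|\omega_*|$ and $D=|\omega|+|\omega_*|+\gamma$. The claim gives $\ell(\omega)\le L-\eta D/2$. Also put
$$
r_j=(H_j-H)(I_*)+(H_j-H)(I'_*),
$$
so that $n_0r_0+n_1r_1=0$ by (5.1).

Each endpoint of $\omega$ is within $D$ edges of the corresponding endpoint of $\omega_*$. Under the hypothesis of (ii), $H_j-H$ changes by at most $\eta/20+O(1/n)$ along an edge, and $|\Psi_j-\Psi|\le3\eta/20$. For large $n$, it follows that
$$
\ell_j(\omega)\le r_j+L-\eta D/4 .
$$
At most $16^D$ pairs have a given value of $D$. By (5.2),
$$
\mu_j\le e^{n_j(r_j+L)/4}\sum_{D\ge1}\big\{16(R+1)^3e^{-n_j\eta/16}\big\}^D\le e^{n_j(r_j+L)/4-n_j\eta/32}
$$
for large $n$. Since $\mu\ge e^{nL/4}$ by (5.3), we obtain $\mu_0\mu_1/\mu\le e^{-n\eta/32}$. None of the lower bounds required on $n$ depends on the sample. ∎

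*Proof of Theorem 1(ii).* Choose $\varepsilon$ with $\delta>1/2+3\varepsilon$, respectively $\alpha>3/4+8\varepsilon$. Replacing the class distributions by their empirical versions changes each of KS and AUC by at most $\|\hat P_0-P_0\|_\infty+\|\hat P_1-P_1\|_\infty$. By the DKW inequality, this sum is at most $\eta/40<\varepsilon$ outside an event of exponentially small probability, uniformly in $P_0,P_1$. Continuous data almost surely consist of distinct points in $(0,1)$. Theorem 4 then shows that the decision is correct for large $n$. ∎

## 6 Conclusion

Prior independence of the two classes gives OBF its convenient product form, and it also imposes an exact limit on what OBF can guarantee. Without assumptions on the measurement scale, reliable screening is possible above Kolmogorov distance $1/2$ or AUC $3/4$, and impossible below. A guarantee for weaker markers requires restricting the distributions or leaving the additive form, for example by coupling the class priors or by passing to pooled ranks.

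These are worst-case statements. The unfavorable scale in Theorem 2 depends on the model and the sample size and may be very irregular, so there is no conflict with pointwise consistency. The model in Section 5 serves to establish sharpness and is not proposed for routine use. We have not determined the behavior exactly at the threshold, or the rate at which $e_n$ tends to zero.

# Supplementary Material A

## S1 Proof of Lemmas

The first lemma combines two known results. Call a relation on the increasing $r$-tuples from $\{1,\dots,N\}$ *canonical* if it is preserved by the increasing bijection between any two subsets of equal size. For $N\ge2r+1$:

- Every canonical equivalence relation is agreement on a fixed set of coordinates (Erdős and Rado, 1950).
- Every canonical linear order is the lexicographic order of $(s_1x_{k_1},\dots,s_rx_{k_r})$, for a permutation $(k_1,\dots,k_r)$ and signs $s_i\in\{\pm1\}$. This is due to Leeb; see Reiher et al. (2022, Definition 1.1 and Lemma 3.8).

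**Lemma S1.** *Suppose a total preorder on increasing rational $r$-tuples is invariant under increasing bijections of $\mathbb Q$. Then it is the lexicographic comparison of $(s_1x_{k_1},\dots,s_dx_{k_d})$, for some list of $d\ge0$ distinct coordinates and signs.*

*Proof.* Break ties by the ordinary lexicographic order. Apply the two results above to $2r+1$ points, and extend by invariance. The refined order is lexicographic with respect to a signed list of all coordinates, and ties in the preorder mean agreement on a set $S$ of coordinates.

It remains to show that $S$ is an initial segment of the list. Suppose $i\notin S$ precedes $j\in S$. Take $x,x''$ differing only at $i$. Take $x'$ differing from $x$ exactly at $i$ and $j$, with $x'_i$ strictly between $x_i$ and $x''_i$. Then $x'$ lies between two tied tuples, so it is tied with them. This contradicts $x'_j\ne x_j$. ∎

**Lemma S2.** *Fix $\sigma\in(0,1/4]$ and $\gamma>0$. The following holds for all sufficiently large $r=r_0+r_1$ with $r_0,r_1\ge\sigma r$. Let $a,b$ map increasing rational tuples of lengths $r_0,r_1$ into an abelian group. Suppose $a(x_w(z))+b(y_w(z))$ is the same function $\psi(z)$ for all $w$ in a set $E$ containing a fraction at least $\gamma$ of the words. Then*
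$$
\Delta_ka(x)=\Delta_lb(y)
$$
*whenever $k/r_0,\ l/r_1\in[\sigma,1-\sigma]$ and both sides are defined.*

*Proof.* Color the coordinates of $a$, $b$ and $\psi$ as follows. If the difference in a coordinate depends only on $(t,t')$, its color is that function of $(t,t')$. Otherwise its color is $*$.

Suppose $w\in E$ has its $k$th zero at position $p$. Then $\Delta_p\psi(z)=\Delta_ka(x_w(z))$, and every $x$ at which the right side is defined arises from a suitable $z$. Thus position $p$ and index $k$ have the same color. The same holds for ones. Call $p$ a *change* if positions $p$ and $p+1$ have different colors.

We will compare uniform words with independent letters, each zero with probability $\rho'=r_0/r$. Conditioning on exactly $r_0$ zeros multiplies probabilities by at most $r+1$.

First, there are $O(\log r)$ changes. If there are $C$ changes, select at least $C/2$ of them with disjoint pairs $\{p,p+1\}$. Exchanging unequal letters in any nonempty collection of these pairs takes a word of $E$ out of $E$, because a zero keeps its index but moves to a position of another color. Condition on the other letters and on the number of zeros in each pair. Then $E$ has probability at most $2^{-Y}$, where $Y$ counts the pairs with unequal letters. Averaging gives
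$$
\gamma\le(r+1)\{1-\rho'(1-\rho')\}^{C/2},
$$
so $C=O(\log r)$.

Second, all indices $k$ with $k/r_0\in[\sigma,1-\sigma]$ have one color. If $k$ and $k+1$ had different colors, every $w\in E$ would have $N_p(w)=k$ at some change $p$. By (4.1), this has probability $O(r^{-1/2}\log r)<\gamma$. The same argument applies to $b$.

Third, the common colors for $a$ and $b$ agree. Take a typical word in $E$. All letters in its middle third have indices in the stated ranges, and its runs of equal letters have length $O(r^{2/3})$. Different colors would therefore force at least a constant multiple of $r^{1/3}$ changes.

Finally, the common color is not $*$. If position $p$ has color $*$, then $\Delta_p\psi$ changes when some single other coordinate $p'$ moves. This forces $w_p=w_{p'}$ for all $w\in E$. If the whole middle third had color $*$, these constraints would contain a forest with at least $r/6-1$ edges. Then
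$$
\gamma\le(r+1)(1-\sigma)^{r/6-1},
$$
which is false for large $r$.

All the stated differences therefore equal one function of $(t,t')$. ∎
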